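# Nonparametric quantile estimation using importance sampling in a fixed number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract** A quantile of $m(X)$ is to be estimated from $n$ evaluations of an expensive $(p,C)$-smooth function $m$, made in $R$ parallel batches, called stages. We assume that $X$ has a known bounded density on $[0,1]^d$, that the distribution function of $m(X)$ grows at least linearly at the quantile, and that the set where $m$ is within $t$ of the quantile has volume $O(t)$. We define an estimate which refines its surrogate in the same stage in which it draws an importance sample. Its expected error is $O(n^{-\rho_R})$ with an explicit exponent $\rho_R$. Under these assumptions this order is minimax optimal among $R$-stage estimates if $p\le d$, and for every $p$ if $d\ge3$ and $R\ge2$. For $d\ge 3$, two stages give $\rho_2=\min\{\frac12(1+p/d)^2,\ \frac12+p/(d-1)\}$. If moreover $p\ge 2d/(d-1)$, no sequential procedure has a better rate.

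**Keywords** Nonparametric quantile estimation · Importance sampling · Multistage design · Minimax rate of convergence

## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued random variable with known distribution $\mu$, and let $m:\mathbb R^d\to\mathbb R$ be a function whose values come from an expensive simulation. For fixed $\alpha\in(0,1)$ put

$$G(y)=\mathbf P\{m(X)\le y\},\qquad q=\inf\{y:\ G(y)\ge\alpha\}.$$

The task is to estimate $q$ from at most $n$ evaluations of $m$. Computations which do not involve $m$ are regarded as free.

If $m(X)$ has a continuous density which is positive at $q$, the empirical quantile has an error of order $n^{-1/2}$. Kohler et al. (2018) reduce this to $O_{\mathbf P}(\log^{1.5}(n)/n)$ by sampling only where a surrogate of $m$ is close to a pilot estimate of $q$. Their Theorem 1 requires a surrogate within $\log(n)/\sqrt n$ of $m$ on a cube $K_n$ with $\mathbf P\{X\notin K_n\}=O(\sqrt{\log(n)/n})$. Splines provide one if $m$ is $(p,C)$-smooth with $p>d/2$.

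Their method needs only two batches of evaluations. This matters when simulations run in parallel, since the number of batches then governs the waiting time. We call an estimate an *$R$-stage estimate* if it selects its evaluation points in $R$ successive batches of total size at most $n$. Each batch may depend on $\mu$, on auxiliary random variables and on the values seen in earlier batches.

Several other rates are known.

- Kohler et al. (2014) obtain $n^{-1/2-p/(2d)}$ for $p\le d$ by a recursive method, and Enss et al. (2016) obtain $n^{-p/d}$ from the quantile of a surrogate, both up to logarithmic factors.
- Kohler and Tent (2020) combine surrogate quantiles with importance sampling. This gives $n^{-1/2-p/d}$ up to logarithmic factors with a nonadaptive surrogate. They also treat an adaptively chosen surrogate, which takes a further stage.
- For Lipschitz functions satisfying a level set condition and $d\ge2$, Bernard et al. (2022) compute failure probabilities, and Gu and Rey (2024) compute quantiles, with the optimal deterministic error $n^{-1/(d-1)}$. Their algorithms use a number of stages which grows with $n$.

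To our knowledge, the best rate for a given number of stages has not been determined.

In this paper we determine it, for most values of $(p,d,R)$, under a level set condition, a growth condition on $G$ and a bound on the density of $X$. Put $\theta=p/d$, $a_0=0$, $a_r=\theta+\dots+\theta^r$ and, with $p/0=\infty$,

$$\rho_R=\min\left\{\max\Big\{\frac{1+a_{R-1}+a_R}{2},\ a_R\Big\},\ \frac12+\frac p{d-1}\right\}.\tag{1}$$

We construct an $R$-stage estimate with expected error $O(n^{-\rho_R})$. We prove a matching lower bound whenever $p\le d$ or $\rho_R=\frac12+\frac p{d-1}$. For example, let $d=5$ and $p=3$. The two-stage exponents cited above are $1$ and $1.1$. Ours is $1.25$, and no number of stages can improve on it. If the density of $X$ is supported on a cube and bounded away from zero and infinity there, our conditions follow from those of Kohler et al. (2018). For a general density the level set condition is an additional assumption.

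Two devices produce the gain. First, the last stage both draws the importance sample and builds a finer surrogate, which serves afterwards as a control variate. The error is then governed by the geometric mean of the two surrogate errors. Second, where $m$ is steep we sample whole cells and integrate over them exactly. The lower bound rests on a random hierarchy of nested plateaus, of which each stage can locate only one level.

Several ingredients are borrowed. Sampling from a band around the quantile is the idea of Kohler et al. (2018). Error bounds of the form (8) below and surrogate quantiles as pilot estimates go back to Enss et al. (2016) and Kohler and Tent (2020). Cells are discarded as in Bernard et al. (2022) and Gu and Rey (2024). Surrogate control variates for quantiles appear in Cannamela et al. (2008), and the decomposition (6) is in the spirit of multilevel Monte Carlo (Giles 2008). Stagewise recursions for the resolution, with corresponding lower bounds, are familiar from batched bandits (Perchet et al. 2016; Feng et al. 2022; Jiang and Ma 2024). Part (b) of Theorem 3 is an application of the argument of Bakhvalov (1959).

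We write $\lambda$ for Lebesgue measure, $\Omega=[0,1]^d$, and $\{m\le y\}$ for $\{x: m(x)\le y\}$. Let $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$. A function is $(p,C)$-smooth if its partial derivatives of order $k$ exist and are Hölder continuous with exponent $s$ and constant $C$.

Section 2 defines the estimates, Sect. 3 states the results, and Sect. 4 contains the proofs.

## 2 Definition of the estimate

Our estimates of $G$ need not be monotone, so we invert them on a grid. Given a function $\hat G$, a centre $z$, a radius $\delta>0$ and a step $\varepsilon>0$, let

$$\mathcal Y=\{z-\delta+j\varepsilon:\ j=0,\dots,\lfloor2\delta/\varepsilon\rfloor\}.$$

Define $\operatorname{Inv}(\hat G;z,\delta,\varepsilon)$ as the smallest $y\in\mathcal Y$ with $\hat G(y)\ge\alpha$, and as $\max\mathcal Y$ if there is none.

We begin with an estimate based on two arbitrary measurable, nonrandom surrogates. Let $K_n\subseteq\mathbb R^d$ be measurable and let $0<\bar\beta_n\le\beta_n$. The coarse surrogate $m_n$ satisfies

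$$|m_n-m|\le\beta_n\quad\text{on }K_n.\tag{2}$$

Let $q_n$ be the $\alpha$-quantile of $m_n(X)$ and put $B_n=\{|m_n-q_n|\le10\beta_n\}\cup K_n^c$. The fine surrogate $\bar m_n$ satisfies

$$|\bar m_n-m|\le\bar\beta_n\ \text{ on }B_n\cap K_n,\qquad \bar m_n=m_n\ \text{ outside }B_n.\tag{3}$$

Let $\bar q_n$ be the $\alpha$-quantile of $\bar m_n(X)$. Draw $Z_1,\dots,Z_n$ independently from $\mu(\cdot\mid B_n)$ and set

$$\tilde G(y)=\mu\{\bar m_n\le y\}+\frac{\mu(B_n)}n\sum_{i=1}^n\big(\mathbf 1_{\{m(Z_i)\le y\}}-\mathbf 1_{\{\bar m_n(Z_i)\le y\}}\big),$$

$$\tilde q_n=\operatorname{Inv}\Big(\tilde G;\ \bar q_n,\ 2\bar\beta_n,\ \sqrt{\beta_n\bar\beta_n/n}\Big).\tag{4}$$

The distribution of the $Z_i$ does not depend on $\bar m_n$. Hence the evaluations needed for $\bar m_n$ can be made in the same stage as those at the $Z_i$.

Next we define the $R$-stage estimate. For $\Lambda\ge1$, let $\mathcal F(p,\Lambda)$ be the class of pairs $(f,m)$, where $f$ is the density of $X$ on $\Omega$ and $m:\Omega\to\mathbb R$, such that:

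- **(A1)** $m$ is $(p,\Lambda)$-smooth, and $f$, $m$ and the partial derivatives of $m$ up to order $k$ are bounded in absolute value by $\Lambda$.
- **(A2)** $\lambda\{x\in\Omega:|m(x)-q|\le t\}\le\Lambda t$ for all $t>0$.
- **(A3)** $|G(y)-\alpha|\ge|y-q|/\Lambda$ whenever $|y-q|\le1/\Lambda$.

If $1/h\in\mathbb N$, partition $\Omega$ into cubes of side $h$, called $h$-cells. On each cell let $m^{(h)}$ be the polynomial of degree $k$ in each variable which interpolates $m$ on a fixed, suitably scaled grid of $(k+1)^d$ nodes. This interpolation reproduces the Taylor polynomial of order $k$, and its operator norm does not depend on $h$. So there is $c_1=c_1(p,d)\ge1$ with

$$|m^{(h)}-m|\le c_1\Lambda h^p\quad\text{on }\Omega.\tag{5}$$

Let $N\in\mathbb N$. With $1/0=\infty$, set $b_0=0$ and

$$b_r=\min\Big\{\frac{1+pb_{r-1}}d,\frac1{d-1}\Big\}\quad(1\le r\le R),\qquad b_*=\min\Big\{\frac{1+pb_{R-1}}d,\frac1{(d-2)_+}\Big\}.$$

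For $r\in\{0,\dots,R,*\}$ put $h_r=1/\lceil N^{b_r}\rceil$ and $\beta_r=c_1\Lambda h_r^p$. Then $b_0\le\dots\le b_R\le b_*$. If $b_*>b_R$, then $d\ge2$, $b_R=1/(d-1)$ and $pb_{R-1}>1/(d-1)$, so that $p>1$.

Start with $m_0=0$, and let $q_r$ denote the $\alpha$-quantile of $m_r(X)$. For $r=0,\dots,R-1$ define

$$B_r=\{x\in\Omega:|m_r(x)-q_r|\le10\beta_r\},\qquad m_{r+1}=\begin{cases}m^{(h_{r+1})}&\text{on }B_r,\\ m_r&\text{elsewhere.}\end{cases}$$

In stage $r+1$ we evaluate $m$ at the nodes of all $h_{r+1}$-cells which meet $B_r$.

The last stage contains further evaluations. Write $B=B_{R-1}$. Let $m_*$ equal $m^{(h_*)}$ on $B$ and $m_{R-1}$ elsewhere. This function will be computed on some cells only. For an $h_*$-cell $Q$ put

$$D_Q(y)=\mu(Q\cap\{m_*\le y\})-\mu(Q\cap\{m_R\le y\}),$$

which vanishes unless $Q$ meets $B$. Then

$$G(y)=\mu\{m_R\le y\}+\sum_QD_Q(y)+\big(\mu\{m\le y\}-\mu\{m_*\le y\}\big).\tag{6}$$

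We estimate the last two terms by $T_1(y)$ and $T_2(y)$.

If $b_*=b_R$, then $m_*=m_R$ and we set $T_1=0$. Otherwise put

$$\omega=\beta_{R-1}+\Lambda h_*^{\min\{p,2\}},\qquad A=3d^2+35.$$

Call an $h_*$-cell $Q$ meeting $B$ *flat* if $\sup_Q|m_{R-1}-q_{R-1}|\le A\omega$, and *steep* otherwise. Let $B'$ be the part of $B$ which lies in steep cells. Draw $N$ independent uniform points from $B'$, let $Q_1,\dots,Q_N$ be the cells containing them, and set

$$T_1(y)=\sum_{Q\text{ flat}}D_Q(y)+\frac{\lambda(B')}N\sum_{i=1}^N\frac{D_{Q_i}(y)}{\lambda(Q_i\cap B)}.$$

The second sum is omitted if $\lambda(B')=0$.

If $pb_*>1+pb_{R-1}$, we set $T_2=0$. Otherwise we draw $Z_1,\dots,Z_N$ independently from $\mu(\cdot\mid B)$ and set

$$T_2(y)=\frac{\mu(B)}N\sum_{i=1}^N\big(\mathbf 1_{\{m(Z_i)\le y\}}-\mathbf 1_{\{m_*(Z_i)\le y\}}\big).$$

These terms require $m$ at the $Z_i$ and at the nodes of the flat cells, of the $Q_i$ and of the $h_*$-cells containing the $Z_i$. All these points can be selected once $m_{R-1}$ is known. Therefore

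$$\hat q_n=\operatorname{Inv}\big(\hat G;\ q_R,\ \beta_R,\ N^{-\rho_R}\big),\qquad \hat G(y)=\mu\{m_R\le y\}+T_1(y)+T_2(y),\tag{7}$$

uses $R$ stages. The following lemma shows that the bands locate the quantile and that the budget can be met.

**Lemma 1** *Let $(f,m)\in\mathcal F(p,\Lambda)$.*

*(i) For $0\le r\le R$ we have $|q_r-q|\le\beta_r$ and*

$$|m_r-m|\le\max\{\beta_r,\ |m-q|/2\}\quad\text{on }\Omega.\tag{8}$$

*(ii) For $0\le r<R$ we have $\{|m-q|\le6\beta_r\}\subseteq B_r\subseteq\{|m-q|\le22\beta_r\}$. Outside $B_r$ we have $\mathbf 1_{\{m_r\le y\}}=\mathbf 1_{\{m\le y\}}$ whenever $|y-q|\le3\beta_r$.*

*(iii) The estimate uses at most $c_2\Lambda^2N$ evaluations, where $c_2=c_2(p,d,R)\ge1$.*

We choose $N=\lfloor n/(c_2\Lambda^2)\rfloor$. We set $\hat q_n=0$ if $N=0$, or if the budget would be exceeded, which can happen only outside the class.

## 3 Main results

Our first result concerns general surrogates and an arbitrary distribution of $X$.

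**Theorem 1** *Let $m$ be measurable, and let $m(X)$ have a density $g$ which is continuous and positive at $q$. Assume (2), (3), $\beta_n\to0$ and $\mathbf P\{X\notin K_n\}=o(\bar\beta_n)$. Then the estimate (4) satisfies*

$$\mathbf E|\tilde q_n-q|=O\Big(\sqrt{\beta_n\bar\beta_n/n}\Big).$$

Under the assumptions of Theorem 1 of Kohler et al. (2018) we may take $\bar m_n=m_n$ and $\bar\beta_n=\beta_n=\log(n)/\sqrt n$. This gives the expected error $O(\log(n)/n)$. The substantial gain comes from $\bar\beta_n\ll\beta_n$, and is exploited in our main result.

**Theorem 2** *Let $p>0$ and $d,R\in\mathbb N$. There are constants $c_3,c_4$, depending only on $p,d,R$, such that for all $\Lambda\ge1$ and $n\in\mathbb N$ the $R$-stage estimate (7) satisfies*

$$\sup_{(f,m)\in\mathcal F(p,\Lambda)}\mathbf E|\hat q_n-q|\le c_3\Lambda^{c_4}\,n^{-\rho_R}.$$

The polynomial dependence on $\Lambda$ allows us to treat unbounded supports and unknown constants.

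**Corollary 1** *Let $X$ have a bounded density on $\mathbb R^d$, and assume $\mathbf P\{\|X\|\ge\log n\}=O(\sqrt{\log(n)/n})$. Let $m$ be $(p,C)$-smooth on $\mathbb R^d$ for some $p>0$, and let $m(X)$ have a density which is continuous and positive at $q$. Assume that, for some $L>0$ and $\kappa\ge0$,*

$$\lambda\{x\in[-l,l]^d:|m(x)-q|\le t\}\le L\,l^\kappa t\qquad(l\ge1,\ t>0).\tag{9}$$

*Then for every $R$ there is an $R$-stage estimate, which does not depend on $C$ or $L$, with expected error $O(\log^c(n)\,n^{-\rho_R})$, where $c=c(p,d,R,\kappa)$.*

Next we give lower bounds.

**Theorem 3** *Let $p>0$ and $d,R\in\mathbb N$, and let $f$ be the uniform density on $\Omega$. There are $c,\Lambda_0,n_0>0$, depending only on $\alpha,p,d,R$, such that the following holds for $\Lambda\ge\Lambda_0$ and $n\ge n_0$.*

*(a) If $p\le d$, then for every $R$-stage estimate $\check q_n$ there is $m$ with $(f,m)\in\mathcal F(p,\Lambda)$ and*

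$$\mathbf P\big\{|\check q_n-q|\ge c\,n^{-(1+a_{R-1}+a_R)/2}\big\}\ge1/4.$$

*(b) If $d\ge2$, then for every estimate $\check q_n$ using at most $n$ evaluations, in any number of stages, there is $m$ with $(f,m)\in\mathcal F(p,\Lambda)$ and*

$$\mathbf P\big\{|\check q_n-q|\ge c\,n^{-1/2-p/(d-1)}\big\}\ge1/4.$$

*Consequently, the minimax expected error of $R$-stage estimates on $\mathcal F(p,\Lambda)$ is of exact order $n^{-\rho_R}$ if $p\le d$ or $\rho_R=\frac12+\frac p{d-1}$.*

**Remark 1** Suppose that $f$ is bounded away from zero and infinity on $\Omega$, that $m$ is $(p,C)$-smooth, and that $m(X)$ has a density which is continuous and positive at $q$. Then $(f,m)\in\mathcal F(p,\Lambda)$ for some $\Lambda$, because (A2) follows by dividing $\mathbf P\{|m(X)-q|\le t\}=O(t)$ by $\inf f$. The class itself does not require $m(X)$ to have a density. Indeed, the functions used for Theorem 3(a) produce atoms away from $q$.

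**Remark 2** For $p<d$, formula (1) reads

$$\rho_R=\min\Big\{(1-\theta^R)\Big(\frac12+\frac p{d-p}\Big),\ \frac12+\frac p{d-1}\Big\}.$$

There is a change of behaviour at $p=1$. If $p\le1$, then $\rho_R$ is strictly increasing in $R$, so every additional stage improves the minimax rate. If $p>1$ and $d\ge2$, finitely many stages attain the optimal sequential rate $n^{-1/2-p/(d-1)}$. For $d\ge3$, two stages attain it if and only if $p\ge2d/(d-1)$. When $d\ge5$, this includes the whole range $p>d/2$ of Corollary 1 in Kohler et al. (2018).

**Remark 3** If the first $R-1$ stages refine the surrogate and the last one only samples, the error bound is of order $\beta_{R-1}/\sqrt n$. Its exponent $\frac12+pb_{R-1}$ is strictly smaller than $\rho_R$ unless $b_{R-1}=1/(d-1)$.

**Remark 4** The upper and lower bounds match for all $p>0$ when $d\ge3$ and $R\ge2$. The only cases in which we do not prove optimality have $p>d$ together with $d=1$, or $R=1$, or $d=R=2$ and $p<1+\sqrt3$.

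## 4 Proofs

*Proof of Lemma 1.* Inequality (8) holds for $r=0$, since $|m|\le\Lambda\le\beta_0$. Assume that it holds for some $r$.

If $m(x)\le q$, then $m_r(x)\le q+\beta_r$. Hence $q_r\le q+\beta_r$. If $t>0$ and $m(x)>q-t$, then $m_r(x)>q-\beta_r-3t/2$. Therefore

$$\mu\{m_r\le q-\beta_r-3t/2\}\le G(q-t)<\alpha,$$

which gives $q_r\ge q-\beta_r$.

Now let $r<R$. If $|m(x)-q|\le6\beta_r$, then $|m_r(x)-q_r|\le3\beta_r+6\beta_r+\beta_r$, so $x\in B_r$. If $x\in B_r$, then

$$|m(x)-q|\le11\beta_r+\max\{\beta_r,|m(x)-q|/2\},$$

so $|m(x)-q|\le22\beta_r$. Outside $B_r$ we have $|m-q|>6\beta_r$ and hence $|m_r-m|\le|m-q|/2$. There $m_r-q$ has the sign of $m-q$ and modulus greater than $3\beta_r$. This proves (ii) for this $r$. It also proves (8) for $r+1$ outside $B_r$, and on $B_r$ we use (5). Thus (i) and (ii) follow by induction.

The oscillation of $m$ on an $h$-cell is at most $d\Lambda h^{\min\{p,1\}}$. By (ii) and (A2), the number of $h_r$-cells meeting $B_{r-1}$ is therefore at most

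$$\Lambda\big(22\beta_{r-1}+d\Lambda h_r^{\min\{p,1\}}\big)h_r^{-d}.$$

The definition of $b_r$ gives $\beta_{r-1}h_r^{-d}\le2^dc_1\Lambda N$ and $h_r^{1-d}\le2^dN$. For $p<1$ we have $\Lambda h_r^p\le\beta_{r-1}$. So the number of these cells is at most a constant times $\Lambda^2N$.

On a flat cell, (i) gives $|m-q|\le2(A+1)\omega$. Hence there are at most $2(A+1)\Lambda\omega h_*^{-d}$ flat cells. This is again at most a constant times $\Lambda^2N$, because $\beta_{R-1}h_*^{-d}\le2^dc_1\Lambda N$, $h_*^{2-d}\le2^dN$ and $\Lambda h_*^p\le\beta_{R-1}$. Sampling adds at most $2N$ cells and $N$ points. This proves (iii). □

The next lemma transfers bounds for an estimate of $G$ to its inverse.

**Lemma 2** *Let $z$ be nonrandom with $|z-q|\le\delta$, let $\Gamma\ge1$ and let $0\le\eta\le\Gamma\varepsilon$. Assume that for all $y$ with $|y-q|\le2\delta$:*

*(a) $|G(y)-\alpha|\ge|y-q|/\Gamma$ if $|y-q|\ge\varepsilon$;*

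*(b) $G(y-\eta)\le\mathbf E\hat G(y)\le G(y+\eta)$;*

*(c) $\mathbf P\{|\hat G(y)-\mathbf E\hat G(y)|\ge t\}\le4\exp\Big(-\dfrac{t^2}{\Gamma\varepsilon(\varepsilon+|y-q|+t)}\Big)$ for all $t>0$.*

*Then $\hat q=\operatorname{Inv}(\hat G;z,\delta,\varepsilon)$ satisfies $\mathbf E|\hat q-q|\le c\,\Gamma^6\varepsilon$ with an absolute constant $c$.*

*Proof* All points of $\mathcal Y$ are within $2\delta$ of $q$, and $\min\mathcal Y\le q<\max\mathcal Y+\varepsilon$. Call $y\in\mathcal Y$ *wrong* if $y<q$ and $\hat G(y)\ge\alpha$, or if $y>q$ and $\hat G(y)<\alpha$. If $\hat q\le q-\varepsilon$, then $\hat q$ is wrong. If $\hat q>q+\varepsilon$, then $\hat q-\varepsilon$ is wrong. Hence

$$|\hat q-q|\le\varepsilon+2\Gamma\varepsilon+\sum_{y\in\mathcal Y:\,|y-q|\ge2\Gamma\varepsilon}|y-q|\,\mathbf 1_{\{y\text{ wrong}\}}.$$

Let $u=|y-q|\ge2\Gamma\varepsilon$. By (a) and (b), $\mathbf E\hat G(y)-\alpha$ has the sign of $y-q$ and modulus at least $u/(2\Gamma)$. By (c), $y$ is wrong with probability at most $4\exp(-u/(8\Gamma^3\varepsilon))$. For each $j\in\mathbb N_0$ at most two grid points have $u\in[j\varepsilon,(j+1)\varepsilon)$. The expectation of the sum is therefore at most

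$$8\varepsilon\sum_{j\ge0}(j+1)e^{-j/(8\Gamma^3)}\le8\varepsilon(16\Gamma^3)^2.\qquad\square$$

To verify (c) we use Bernstein's inequality. If $\xi_1,\dots,\xi_N$ are i.i.d. with $|\xi_i|\le M$ and $\mathbf E\xi_i^2\le v$, then

$$\mathbf P\Big\{\Big|\frac1N\sum_{i=1}^N\xi_i-\mathbf E\xi_1\Big|\ge t\Big\}\le2\exp\Big(-\frac{Nt^2}{2v+2Mt}\Big).\tag{10}$$

*Proof of Theorem 1.* Let $n$ be large, and put $\tau=\mu(K_n^c)$ and $\varepsilon=\sqrt{\beta_n\bar\beta_n/n}$. Near $q$ we have $g(q)/2\le g\le2g(q)$. Since $\tau=o(\beta_n)$,

$$\mu\{m_n\le q-2\beta_n\}\le G(q-\beta_n)+\tau<\alpha<G(q+\beta_n)-\tau\le\mu\{m_n\le q+2\beta_n\}.$$

Thus $|q_n-q|\le2\beta_n$. On $B_n\cap K_n$ we get $|m-q|\le13\beta_n$, so $\mu(B_n)=O(\beta_n)$. Outside $B_n$ we have $|m_n-q|>8\beta_n$. There $m$ and $\bar m_n$ lie strictly on the same side of every $y$ with $|y-q|\le7\beta_n$; in particular $\mu(B_n)>0$. The last display therefore also holds with $\bar m_n,\bar\beta_n$ in place of $m_n,\beta_n$, and $|\bar q_n-q|\le2\bar\beta_n$.

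If $\bar\beta_n\le\beta_n/n$, then $|\tilde q_n-q|\le4\bar\beta_n\le4\varepsilon$. Otherwise $\beta_n/n\le\varepsilon$. Let $|y-q|\le4\bar\beta_n$. Then

$$\mathbf E\tilde G(y)=\mu(B_n^c\cap\{\bar m_n\le y\})+\mu(B_n\cap\{m\le y\})=G(y).$$

The variables $\mu(B_n)(\mathbf 1_{\{m(Z_i)\le y\}}-\mathbf 1_{\{\bar m_n(Z_i)\le y\}})$ are bounded by $O(\beta_n)$. Their second moment is at most

$$\mu(B_n)\big(\mu\{|m-y|\le\bar\beta_n\}+\tau\big)=O(\beta_n\bar\beta_n).$$

By (10), Lemma 2 applies with $\eta=0$ and with $\Gamma$ independent of $n$. □

The key step for Theorem 2 is that a steep cell contributes only a small fraction of its share of the band.

**Lemma 3** *Let $(f,m)\in\mathcal F(p,\Lambda)$ and $b_*>b_R$. If $Q$ is steep and $|y-q|\le2\beta_R$, then*

$$|D_Q(y)|\le4\Lambda\,\frac{\beta_R}{\beta_{R-1}}\,\lambda(Q\cap B).$$

*Proof* Write $h=h_*$ and $\beta=\beta_{R-1}$, and recall that $p>1$. There is $x_0\in Q\cap B$, and it satisfies $|m(x_0)-q|\le22\omega$. There is also $x_1\in Q$ with $|m_{R-1}(x_1)-q_{R-1}|>A\omega$. By Lemma 1(i),

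$$|m(x_1)-q|>\tfrac23(A-2)\omega=(2d^2+22)\omega.$$

By the mean value theorem there are $z\in Q$ and $i$ with $\gamma:=|\partial_im(z)|\ge2d\omega/h$. By (A1), the oscillation of $\partial_im$ on $Q$ is at most

$$d\Lambda h^{\min\{p,2\}-1}\le d\omega/h\le\gamma/2.$$

So $\partial_im$ has constant sign on $Q$, and its modulus lies in $[\gamma/2,3\gamma/2]$. Note also that $\beta/\gamma\le h/2$.

Put $E=\{|m-y|\le\beta_R\}$. The functions $m_R$ and $m_*$ agree outside $B$, and both are within $\beta_R$ of $m$ on $B$. Hence $|D_Q(y)|\le\Lambda\,\lambda(Q\cap E)$.

Consider a segment of length $h$ which crosses $Q$ in direction $i$. It meets $E$ in a set of length at most $4\beta_R/\gamma$. Suppose that it contains a point $x\in E$. Then $|m(x)-q|\le3\beta$. All points of the segment within distance $\beta/\gamma$ of $x$ satisfy $|m-q|\le6\beta$, and so belong to $B$. These points fill a length of at least $\beta/\gamma$. Integration over the segments gives $\lambda(Q\cap E)\le(4\beta_R/\beta)\lambda(Q\cap B)$. □

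*Proof of Theorem 2.* Write $U\lesssim V$ if $U\le c\Lambda^{c'}V$ with $c,c'$ depending only on $p,d,R$. If $N=0$ or $2\beta_R>1/\Lambda$, then $n\lesssim1$. The error is then at most $2c_1\Lambda\lesssim n^{-\rho_R}$. So assume $N\ge1$ and $2\beta_R\le1/\Lambda$, and put $\varepsilon=N^{-\rho_R}\lesssim n^{-\rho_R}$.

We first show that

$$\max\Big\{\frac{1+pb_{R-1}+pb_*}2,\ pb_*\Big\}\ge\rho_R.\tag{11}$$

If $b_{R-1}=1/(d-1)$, the first term is at least $\frac12+\frac p{d-1}$. Otherwise $pb_{R-1}=a_{R-1}$, and there are two cases. If $b_*=(1+pb_{R-1})/d$, then $pb_*=a_R$ and (11) follows from (1). If not, then $d\ge3$, $b_*=1/(d-2)$ and $R\ge2$. In this case $b_{R-1}\ge1/d$, and (11) follows from $\frac1d+\frac1{d-2}\ge\frac2{d-1}$.

We apply Lemma 2 with $z=q_R$ and $\delta=\beta_R$. Condition (a) follows from (A3). Fix $y$ with $|y-q|\le2\beta_R$. By Lemma 1(ii), (A1) and (A2),

$$\lambda(B)\le22\Lambda\beta_{R-1},\qquad 0<\mu(B)\le22\Lambda^2\beta_{R-1},$$

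and

$$\mathbf 1_{\{m_*\le y\}}=\mathbf 1_{\{m\le y\}}\quad\text{outside }B.\tag{12}$$

Consider $T_1$. By construction $\mathbf ET_1(y)=\sum_QD_Q(y)$, since cells with $\lambda(Q\cap B)=0$ contribute nothing. The term is random only if $b_*>b_R=1/(d-1)$. By Lemma 3, its random part is then an average of $N$ i.i.d. variables bounded by $88\Lambda^2\beta_R$. Moreover,

$$\beta_R/\sqrt N\lesssim N^{-1/2-p/(d-1)}\le\varepsilon.$$

So in (10) we have $v/N\lesssim\varepsilon^2$ and $M/N\lesssim\varepsilon$.

Suppose now that $pb_*\le1+pb_{R-1}$. By (6) and (12), $\mathbf E\hat G(y)=G(y)$. The term $T_2(y)$ is an average of $N$ i.i.d. variables bounded by $\mu(B)$. Their second moment is at most

$$\mu(B)\,\mu\{|m-y|\le\beta_*\}\le\mu(B)\Lambda^2(\beta_*+|y-q|).$$

The maximum in (11) is attained by the first term, and this term is at most $1+pb_{R-1}$. Hence $\mu(B)\beta_*/N\lesssim\varepsilon^2$ and $\mu(B)/N\lesssim\varepsilon$. Applying (10) to $T_1$ and $T_2$ with $t/2$ gives (c) with $\Gamma\lesssim1$. Condition (b) holds with $\eta=0$.

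Suppose finally that $pb_*>1+pb_{R-1}$. Then $T_2=0$, and (c) follows from the bound for $T_1$. We have $\mathbf E\hat G(y)=\mu\{m_*\le y\}$. By (5) and (12) this lies between $G(y-\beta_*)$ and $G(y+\beta_*)$. Now (11) reads $pb_*\ge\rho_R$, so (b) holds with $\eta=\beta_*\lesssim\varepsilon$.

In both cases Lemma 2 gives $\mathbf E|\hat q_n-q|\lesssim\varepsilon$. □

*Proof of Corollary 1.* The proofs of Lemma 1 and Theorem 2 use (A2) only for $t\ge\beta_*\ge(2n^{b_*})^{-p}$, and (A3) only for $|y-q|\ge n^{-\rho_R}$. It therefore suffices to check these conditions at scales exceeding a fixed negative power of $n$.

Let $l=\log^2n$. The tail condition gives $\tau:=\mathbf P\{X\notin[-l,l]^d\}=O(\sqrt l\,e^{-l/2})$, which is smaller than every power of $n$. Let $G'$ and $q'$ be the distribution function and the $\alpha$-quantile of $m(X)$ given $X\in[-l,l]^d$. Then $|G'-G|\le\tau$, and hence $|q'-q|=O(\tau)$. At the scales in question and for large $n$, (9) therefore holds at $q'$ with $2L$ in place of $L$. Likewise $|G'(y)-\alpha|\ge g(q)|y-q'|/4$ in a fixed neighbourhood of $q$, where $g$ is the density of $m(X)$.

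By Taylor's formula, the derivatives of $m$ up to order $k$ are $O(l^p)$ on $[-l,l]^d$. After mapping this cube affinely onto $\Omega$, the required conditions hold for large $n$ with $\Lambda=l^{2p+d+\kappa+1}$. So the estimate (7) for the conditional distribution has the asserted distance from $q'$, and hence from $q$. □

For the lower bounds we need an elementary fact.

**Lemma 4** *A binomial variable with parameters $\nu\ge1$ and $1/2$ falls into any given set of diameter less than $\sqrt\nu/4$ with probability at most $1/2$.*

*Proof* Each value has probability at most $\min\{1/2,\nu^{-1/2}\}$. The set contains at most one integer if $\nu\le16$, and at most $\sqrt\nu/4+1\le\sqrt\nu/2$ integers otherwise. □

*Proof of Theorem 3.* In each part we draw $m$ at random from a finite family. By conditioning on the auxiliary randomness, it suffices to bound the average error probability of deterministic estimates. Constants may depend on $\alpha,p,d,R$, and $n$ is large. The symbols $h_r$, $\delta_r$ are defined anew in this proof.

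Fix a smooth radial function $\varphi\ge0$ which is nonincreasing in $\|u\|$ and supported in $\{\|u\|\le1/8\}$. We require $\varphi(0)=2$ and $\nabla\varphi\ne0$ wherever $0<\varphi<2$. We denote the centre of a cube $Q$ by $z_Q$.

We use the following scaling fact. Consider a sum of functions $h^p\Phi_Q((u-z_Q)/h)$ with $h\le1$, supported in the interiors of disjoint cubes $Q$ of side $h$. If the $\Phi_Q$ satisfy the bounds on $m$ in (A1) with a common constant, then the sum satisfies them with a constant independent of $h$ and of the number of cubes.

*Part (a), Step 1: a hierarchy of cells.* Put $h_0=\delta_0=1$. For $r=1,\dots,R$, let $h_r$ and $\sigma_r$ be the largest powers of $1/2$ with

$$h_r^d\le\frac{\delta_{r-1}}{4R\,2^{dR}\,n},\qquad\sigma_r^d\le h_{r-1}^d\frac{\delta_r}{\delta_{r-1}},\qquad\text{where }\delta_r=h_r^p.$$

Then $\delta_r$ is of exact order $n^{-a_r}$, so $h_r/h_{r-1}\to0$. As $p\le d$, we have $h_r\le\sigma_r\le h_{r-1}/2$.

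The unit cube is the only *active* cell of level 0. For each active cell $Q$ of level $r-1$, divide the concentric cube of side $h_{r-1}/2$ into $t_r=(h_{r-1}/(2\sigma_r))^d$ blocks of side $\sigma_r$. Choose one block $S_Q$ uniformly at random, and divide it into cubes of side $h_r$. These are the active cells of level $r$ in $Q$. Each active cell $Q$ of level $R$ receives a mark $\xi_Q$, uniform on $\{0,1\}$. All choices are independent.

The number $M_r$ of active cells of level $r$ and their total volume $v_r=M_rh_r^d$ are nonrandom, and $v_r=v_{r-1}(\sigma_r/h_{r-1})^d$. Therefore

$$2^{-dr}\delta_r\le v_r\le\delta_r,\qquad t_rM_r=2^{-d}v_{r-1}h_r^{-d}\ge4Rn.\tag{13}$$

*Step 2: the function.* Let $\chi$ be smooth, with values in $[0,1]$, equal to 1 on $[-\frac14,\frac14]^d$ and with support in $(-\frac12,\frac12)^d$. Write $S_Q=\prod_iS_{Q,i}$ and $e_Q(u)=\sum_i\operatorname{dist}(u_i,S_{Q,i})^p$. Define $w_0=1$ and

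$$w_r(u)=w_{r-1}(u)+\sum_{Q\text{ active, level }r-1}\chi\Big(\frac{u-z_Q}{h_{r-1}}\Big)\big(\delta_r-\delta_{r-1}+e_Q(u)\big),$$

$$w(u)=w_R(u)-\delta_R\sum_{Q\text{ active, level }R}\xi_Q\,\varphi\Big(\frac{u-z_Q}{h_R}\Big).$$

The $k$th derivative of $t\mapsto t_+^p$ is a multiple of $t_+^s$. So the scaling fact applies to each of the $R+1$ sums.

By induction, $w_r\ge\delta_r$ everywhere, with equality on the active cells of level $r$. Outside these cells $w=w_r$. On an active cell $Q$ of level $r-1$, the value $w_r$ is a convex combination of $\delta_{r-1}$ and $\delta_r+e_Q$.

Let $\delta_r\le\tau<\delta_{r-1}$. By these properties, every point with $w\le\tau$ lies within distance $\tau^{1/p}$, in the maximum norm, of one of the $M_{r-1}$ blocks chosen in the cells of level $r-1$. By (13) and $p\le d$ we have $M_{r-1}\le\delta_{r-1}^{1-d/p}\le\tau^{1-d/p}$. Hence

$$\lambda\{u\in\Omega:w(u)\le\tau\}\le M_{r-1}(\sigma_r+2\tau^{1/p})^d\le2^d(v_r+2^d\tau)\le2^{2d+1}\tau.\tag{14}$$

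The final bound is trivial for $\tau\ge1$, so it holds for all $\tau\ge\delta_R$.

Put $\ell=(1-\alpha)/3$ and $x_0=(1-\ell,0,\dots,0)$. Let $\psi$ be smooth and nondecreasing, with $\psi(t)=t$ for $t\le\ell/2$ and $\psi(t)=\ell$ for $t\ge2\ell$. Define

$$m(x)=\psi(x^{(1)}-\alpha)+\ell\big(w((x-x_0)/\ell)-1\big).$$

This function satisfies (A1). It equals $\ell\,w((x-x_0)/\ell)$ on the cube $x_0+\ell\Omega$, and $\psi(x^{(1)}-\alpha)$ elsewhere.

*Step 3: the quantile.* For $|y|<\min\{\alpha,\ell/2\}$ we have

$$G(y)=\alpha+y+\ell^d\lambda\{u\in\Omega:w(u)\le y/\ell\}.\tag{15}$$

Let $J=\sum_Q\xi_Q$ and $V(t)=\lambda\{\varphi\ge1-t\}$. On $[-\frac12,\frac12]$ the function $V$ is Lipschitz, and $0<V(-\frac12)\le V\le\frac14$. For $|y|\le\ell\delta_R/2$, (15) becomes

$$G(y)=\alpha+y+J\ell^dh_R^d\,V\big(y/(\ell\delta_R)\big).$$

Since $Jh_R^d\le\delta_R$, the function $G$ has a bounded Lipschitz constant on this interval. For the same reason, the equation $G(q)=\alpha$ has a unique solution $q=q(J)\in[-\ell\delta_R/4,0]$. Increasing $J$ by one increases $G$ on the interval by at least $\ell^dh_R^dV(-\frac12)$. Consequently, for some $c_5>0$,

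$$|q(J)-q(J')|\ge c_5h_R^d\,|J-J'|.\tag{16}$$

Condition (A3) follows from (15), because $G(y)-y$ is nondecreasing there. Condition (A2) for $t\le\ell\delta_R/4$ follows from the Lipschitz bound. For larger $t$ we have $\{|m-q|\le t\}\subseteq\{|m|\le2t\}$. Outside $x_0+\ell\Omega$ this set has volume at most $4t/\ell$. Inside we apply (14) with $\tau=4t/\ell\ge\delta_R$. Thus $(f,m)\in\mathcal F(p,\Lambda_0)$ for a suitable $\Lambda_0$.

*Step 4: what $R$ stages reveal.* Identify the cells with their images in $x_0+\ell\Omega$. Call the cell of level 0 *clean*. Call an active cell of level $r\ge1$ clean if its parent is clean and it contains no evaluation point of stage $r$. By induction, a clean cell of level $r$ contains no evaluation point of the stages $1,\dots,r$.

After stage $r$ we reveal to the estimate the blocks chosen in all clean cells of level $r-1$. We also reveal all random choices, at every depth, inside those of their children which are not clean. Let $\mathcal H_r$ be the information revealed up to then, with $\mathcal H_0$ trivial.

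Then $\mathcal H_r$ determines $m$ outside the clean cells of level $r$. It therefore determines all values observed so far, and hence the points of stage $r+1$. Moreover, given $\mathcal H_r$, the choices inside the clean cells of level $r$ are independent and have their original distribution. This follows by induction. Given $\mathcal H_{r-1}$, the points of stage $r$ are fixed, so the cleanness of a child depends only on the block of its parent and not on the choices inside the child.

Given $\mathcal H_{r-1}$, a point of stage $r$ in a clean cell $Q$ of level $r-1$ falls into $S_Q$ with probability at most $1/t_r$. It lies in at most one child. So the expected proportion of active cells which are not clean increases from level $r-1$ to level $r$ by at most $n/(t_rM_r)$, which is at most $1/(4R)$ by (13). At level $R$ the expected proportion is at most $1/4$. With probability at least $1/2$, the number $\nu$ of clean cells of level $R$ is therefore at least $M_R/2$.

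Given $\mathcal H_R$, the estimate is fixed, and $J$ is a known integer plus a binomial variable with parameters $\nu$ and $1/2$. By (16) and Lemma 4, with overall probability at least $1/4$ the error is at least

$$\frac{c_5}8h_R^d\sqrt{M_R/2}=\frac{c_5}8\sqrt{h_R^dv_R/2}.$$

By (13) this is of exact order $\sqrt{\delta_{R-1}\delta_R/n}$, that is, of order $n^{-(1+a_{R-1}+a_R)/2}$. This proves (a).

*Part (b).* Let $h=1/\lceil(2n)^{1/(d-1)}\rceil$. Divide $[0,1]^{d-1}$ into at least $2n$ cubes $Q$ of side $h$, with independent marks $\xi_Q$ uniform on $\{0,1\}$. Take $\varphi$ in dimension $d-1$, write $x=(x',x^{(d)})$, and set

$$m(x)=x^{(d)}-\alpha+\Phi(x'),\qquad\Phi(x')=h^p\sum_Q\xi_Q\,\varphi\big((x'-z_Q)/h\big).$$

Condition (A1) holds by scaling, and (A2) holds by integrating in $x^{(d)}$. For $|y|\le\min\{\alpha,1-\alpha\}/2$ we have $G(y)=\alpha+y-\int\Phi$. This gives (A3) and

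$$q=h^{p+d-1}\Big(\int\varphi\Big)\sum_Q\xi_Q.$$

Each evaluation involves at most one mark. Given the marks of all cubes visited, at least $n$ marks remain independent and uniform. By Lemma 4, with probability at least $1/2$ the error is at least a constant times $h^{p+d-1}\sqrt n$. This is of order $n^{-1/2-p/(d-1)}$, which proves (b).

For $p\le d$ the maximum in (1) equals its first term, since $a_R-a_{R-1}=\theta^R\le1$. The last assertion now follows from (a), (b) and Theorem 2. □

## 5 Conclusion

On the class $\mathcal F(p,\Lambda)$, the best rate attainable with $R$ stages is $n^{-\rho_R}$, apart from the cases listed in Remark 4, where we prove only the upper bound. Refining the surrogate while the importance sample is drawn improves the exponent without adding a stage. For $d\ge3$ and $p\ge2d/(d-1)$, two stages are already as good in order as any sequential design.

The estimate requires $p$, a bound $\Lambda$, and exact probabilities of sets defined by piecewise polynomials. We have not optimized its constants or studied its finite sample behaviour. The cases of Remark 4 and adaptation to unknown $p$ within a fixed number of stages remain open.
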